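# Dimension-Free Reputation-Based Vector Consensus with Order-Optimal Network Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how robust a network must be for Byzantine-resilient vector consensus when each agent gives each neighbor a single scalar weight. For states in $\mathbb R^d$ and at most $f$ Byzantine neighbors per agent, the best known robustness condition for such updates is $(d+1)f+1$. We give a reputation rule that reaches exact consensus on every $n$-node graph of robustness $Cf\log n/\log\log n$, where $C$ is an absolute constant, in every dimension and against arbitrary messages. The rule constrains the sparsemax weights so that the update is safe in most directions, and it limits the length of each step. A matching lower bound holds for all deterministic reputation rules that treat neighbors and coordinates symmetrically, however much history they use. For $f\le\sqrt n$, the necessary and sufficient robustness is therefore $\Theta(f\min\{d,\log n/\log\log n\})$. For fixed $d\ge2$ and large networks, it is exactly $df+1$.

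## I. Introduction

In resilient consensus, honest agents must agree on a common state although some of their neighbors send arbitrary messages. For scalar states, the governing graph property is robustness. If every honest agent has at most $f$ Byzantine neighbors, the trimming rule W-MSR succeeds on every $(2f+1)$-robust graph [2].

For vector states, Huang, Liu, and Shi [1] recently proposed A-RepC, which condenses the behavior of each neighbor into one reputation and averages the received vectors with these weights. The weights are interpretable, and the new state is a convex combination of states that the agent has seen. The design rests on the premise that one number per neighbor remains enough as the dimension grows. This paper asks what that premise costs: *how much robustness is needed when the same weight must serve all coordinates?*

Earlier work offers geometric, coordinate-wise, and spectral methods. Geometric methods move to a point that is certain to lie in the honest convex hull [3], [4]. Yan et al. [5] showed that $((d+1)f+1)$-robustness suffices for such a method. To our knowledge, this is the best robustness condition available for scalar weights. Splitting the state into blocks lowers the requirement but uses separate weights for each block [6], with coordinate-wise W-MSR as the extreme case. On complete graphs, relaxing validity removes the dependence on the dimension [7], [8]. On general graphs, robust gossip [9] uses scalar weights and is dimension-free, provided that the algebraic connectivity of the honest subgraph exceeds $4f$ for unit edge weights. The analysis of A-RepC assumes bounded Byzantine messages, and it gives exact consensus when these messages stay separated from the honest states [1].

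These results leave three gaps:

1. **Dependence on the dimension.** No graph is $((d+1)f+1)$-robust once $d\ge n$. The spectral condition avoids $d$, but it fails on elongated networks of arbitrarily high robustness.

2. **Restrictions on the attacker.** The guarantees for A-RepC do not cover arbitrary messages. Section V shows that one attacker can make it diverge on a complete graph.

3. **Unknown limits of behavioral history.** The dimension-dependent lower bounds of [3], [4] rely on convex validity. They do not apply to reputation rules, which may leave the honest hull and may remember the entire past.

Our approach is to let an update be unsafe in a polynomially small fraction of directions. This alone does not give consensus. On a robust graph the guaranteed progress of trimming can be exponentially small, so rare errors could outweigh it. We resolve this by giving all agents a common, small step length. Progress and error then both become proportional to that length, and the mean width of the honest states decreases.

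The paper makes three contributions:

1. **Dimension-free exact consensus.** Robustness $O(f\log n/\log\log n)$ suffices in every dimension. If a bound $R$ on the initial diameter is known, the states also converge and stay within distance $2R$ of the initial honest hull (Theorem 1).

2. **A matching lower bound.** For each $2\le k\le d$, there is a $kf$-robust graph with at most $fk^{12k}$ nodes on which one constant attack freezes every symmetric reputation rule (Theorem 2).

3. **The threshold in both regimes.** The required robustness grows linearly with $d$ until $d$ is of order $\log n/\log\log n$, and then it stops growing. On sufficiently large networks it is exactly $df+1$ (Corollary 1).

Section II defines the problem, and Section III describes the algorithm. Section IV proves the bounds. Section V compares them with existing methods, and Section VI concludes.

## II. Preliminaries and Problem Formulation

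### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, $\mathbf 1$ for the all-ones vector, $\mathbb I$ for an indicator, and $s_+=\max\{s,0\}$. Logarithms are natural. Under $\mathbb E$ and $\mathbb P$, the vector $\theta$ is standard Gaussian in $\mathbb R^d$. It is only a variable of integration, and all algorithms are deterministic. Throughout, $d\ge2$ and $f\ge1$.

### B. Consensus with Reputation Weights

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $2\le|\mathcal V|\le n$, and let $\mathcal N_i$ be the neighbor set of node $i$. In round $t$, node $i$ holds $x_i^{(t)}\in\mathbb R^d$ and receives $x_{j\to i}^{(t)}$ from each neighbor $j$. A *reputation rule* has the form

$$
x_i^{(t+1)}=x_i^{(t)}+\sum_{j\in\mathcal N_i}w_{ij}^{(t)}\big(x_{j\to i}^{(t)}-x_i^{(t)}\big). \tag{1}
$$

The real weights are deterministic functions of the node's history, meaning its own states and its received messages up to time $t$. These functions may depend on $i$, $t$, $f$, and $\mathcal G$. The rule is *symmetric* if it has the following two properties:

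- **(S1)** Permuting the message histories of the neighbors permutes the weights in the same way.
- **(S2)** The weights do not change when every vector in the history is mapped by $x\mapsto\Pi x+u$, where $\Pi$ is a signed permutation matrix and $u\in\mathbb R^d$.

A-RepC is symmetric under the usual midpoint convention for medians. So are norm-clipping rules.

### C. Attacker Model

Write $\mathcal V=\mathcal H\cup\mathcal B$, where $\mathcal H\neq\emptyset$. Honest nodes in $\mathcal H$ follow the rule and send their current states. Byzantine nodes in $\mathcal B$ know everything and may send any vector on any link.

**Assumption 1.** Every $i\in\mathcal H$ satisfies $|\mathcal N_i\cap\mathcal B|\le f$.

**Assumption 2.** The graph is $r$-robust [2]. That is, of any two disjoint nonempty node sets, at least one contains a node with at least $r$ neighbors outside that set.

For $r\ge2$, applying Assumption 2 to $\{i\}$ and its complement gives $|\mathcal N_i|\ge r$. Consensus means that

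$$
\Delta_t:=\max_{i,j\in\mathcal H}\|x_i^{(t)}-x_j^{(t)}\|\to0 .
$$

Let $r^\star(n,d,f)$ be the least $r$ for which some symmetric reputation rule reaches consensus whenever Assumptions 1 and 2 hold, for all initial states and all Byzantine messages.

## III. Proposed Algorithm

This section describes *Constrained Reputation-based Consensus* (C-RepC). As in [1], accumulated losses are converted into weights by sparsemax [10]. We add the constraint that the weighted average lie in a target set $Q$. Constrained forms of sparsemax were used for attention in [11].

The algorithm has a *Gaussian mode* for high dimensions and a *box mode* for low dimensions. We assume $r\ge2f+1$ and put $m=r-f$.

> **Algorithm 1: C-RepC at an honest node $i$**
>
> **Input:** $x_i^{(0)}$, $f$, $r$, $\eta\ge0$, $\lambda\in[0,1]$, and step lengths $\ell_t>0$. Set $L_{ij}=0$ for all $j\in\mathcal N_i$.
>
> For $t=0,1,\dots$:
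>
> 1. Receive $y_j=x_{j\to i}^{(t)}$ and set $L_{ij}\leftarrow\lambda L_{ij}+\|y_j-x_i^{(t)}\|$.
> 2. Form $Q$ by (3) in Gaussian mode, or by (4) in box mode.
> 3. Let $p$ maximize $-\eta\sum_jp_jL_{ij}-\frac12\|p\|^2$ over all probability vectors with $\sum_jp_jy_j\in Q$.
> 4. Set $\hat x_i^{(t)}=\sum_jp_jy_j$.
> 5. In Gaussian mode, move toward $\hat x_i^{(t)}$ by the distance $\min\{\ell_t,\|\hat x_i^{(t)}-x_i^{(t)}\|\}$. In box mode, move halfway to $\hat x_i^{(t)}$.

To define $Q$, let $y_1,\dots,y_N$ be the received vectors. Among the numbers $\langle\theta,y_j\rangle$, let $a(\theta)$ be the $(f+1)$-th largest and let $b(\theta)$ be the $m$-th smallest. Since $N\ge m+f$, we have $b\le a$. Set

$$
q(\theta)=\Big(1-\frac1{4N}\Big)a(\theta)+\frac1{4N}\,b(\theta). \tag{2}
$$

A target $y$ with $\langle\theta,y\rangle\le q(\theta)$ is safe in direction $\theta$, and it is also drawn toward the $m$ lowest neighbors. The two target sets are

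$$
Q=\operatorname*{arg\,min}_{y\in\mathbb R^d}\Psi(y),\qquad \Psi(y)=\mathbb E\big(\langle\theta,y\rangle-q(\theta)\big)_+, \tag{3}
$$

$$
Q=\{y:\langle\theta,y\rangle\le q(\theta)\text{ for }\theta=\pm e_1,\dots,\pm e_d\}. \tag{4}
$$

**Proposition 1.** *The set (3) meets $\operatorname{conv}\{y_j\}$. If $r\ge df+1$, so does the set (4). In these cases, Algorithm 1 is a well-defined symmetric reputation rule.*

*Proof.* The function $\Psi$ is finite and convex, and $\Psi(y)\ge\|y\|/\sqrt{2\pi}-\mathbb E|q|$. Hence it has a minimizer. Take any minimizer and translate all vectors so that it is $0$. There is then a measurable function $\phi$ with

$$
\mathbb I\{q<0\}\le\phi\le\mathbb I\{q\le0\},\qquad \mathbb E[\phi(\theta)\theta]=0. \tag{5}
$$

Indeed, as $\phi$ ranges between the two indicators, the vectors $\mathbb E[\phi\theta]$ form a compact convex set. Its support function is the directional derivative of $\Psi$ at $0$, which is nonnegative. The set therefore contains $0$.

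Suppose that $0\notin\operatorname{conv}\{y_j\}$. Then some unit vector $u$ has $\gamma=\min_j\langle u,y_j\rangle>0$, and $q(\theta+su)\ge q(\theta)+s\gamma$ for $s\ge0$. On every line parallel to $u$, the function $\phi$ thus equals $1$ before some point and $0$ after it. This gives $\mathbb E[\phi\langle\theta,u\rangle]<0$, contradicting (5).

Now let $r\ge df+1$, so that $m>(d-1)f$. Consider any $d$ directions $\theta_1,\dots,\theta_d$. For each $l$, at least $m$ vectors satisfy $\langle\theta_l,y_j\rangle\le b(\theta_l)$. One of them also satisfies $\langle\theta_s,y_j\rangle\le a(\theta_s)$ for every $s\ne l$, because each such inequality excludes at most $f$ vectors. The mean $y$ of the $d$ selected vectors obeys

$$
\langle\theta_l,y\rangle\le(1-1/d)a(\theta_l)+b(\theta_l)/d\le q(\theta_l)\quad\text{for all }l.
$$

Thus any $d$ of the constraints in (4) can be met within $\operatorname{conv}\{y_j\}$. Since $d\ge2$, every side of the box (4) is a nonempty interval. A linear functional that strictly separates the box from the hull would have its maximum over the box determined by $d$ constraints, one per coordinate. This is impossible, so the box meets the hull.

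Step 3 therefore maximizes a strictly concave function over a nonempty compact convex set. Its maximizer is unique, and (S1) and (S2) follow from the definitions. ∎

In Gaussian mode, (S2) holds for every orthogonal matrix, so the agents need no common coordinate frame. The analysis uses only $\hat x_i^{(t)}\in Q$. It therefore applies to any loss, and also to the memoryless choice $\eta=0$.

## IV. Analysis

We first show that the Gaussian target is unsafe in very few directions. We then show that short steps turn this into a decrease of the mean width. The lower bound comes last.

Fix an execution, and let $q_i^{(t)}$ denote the function (2) at node $i$ in round $t$. Define

$$
h_t(\theta)=\max_{i\in\mathcal H}\langle\theta,x_i^{(t)}\rangle,\qquad D_t(\theta)=h_t(\theta)+h_t(-\theta),\qquad W_t=\mathbb E\,h_t(\theta).
$$

The standard bounds on Gaussian maxima give

$$
\Delta_t/\sqrt{2\pi}\le W_t\le\sqrt{2\log n}\,\Delta_t. \tag{6}
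$$

Put $\kappa=1/(4n)$ and $\delta=\frac12(\kappa/2)^n$. Under Assumption 1, $a(\theta)\le h_t(\theta)$ at every honest node. Hence, for any set $J$ of $m$ honest neighbors of $i$,

$$
q_i^{(t)}(\theta)\le(1-\kappa)h_t(\theta)+\kappa\max_{j\in J}\langle\theta,x_j^{(t)}\rangle\le h_t(\theta). \tag{7}
$$

Let $A_t(\theta)=\{i\in\mathcal H:\langle\theta,x_i^{(t)}\rangle>h_t(\theta)-D_t(\theta)/2\}$. Call $\theta$ *yielding at time $t$* if there is a rank function $\pi:\mathcal H\to\{0,\dots,n\}$ that vanishes exactly outside $A_t(\theta)$, such that every node of positive rank has $m$ honest neighbors of smaller rank. The first lemma is the usual consequence of robustness, as in [2].

**Lemma 1.** *Under Assumptions 1 and 2, for every $t$ and $\theta$, at least one of $\theta$ and $-\theta$ is yielding at time $t$.*

*Proof.* Repeatedly remove from $A_t(\theta)$ a node with at least $m$ honest neighbors outside the remaining set. If the set is exhausted, the order of removal defines $\pi$. Do the same for $A_t(-\theta)$. If both processes stop early, they leave two disjoint nonempty sets in which every node has fewer than $m+f=r$ outside neighbors. This contradicts Assumption 2. ∎

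The next lemma is a centerpoint-type estimate in the form needed here. Testing depth along random directions goes back to [12]. The dimension-free theorems of [13] instead keep all directions and allow an error in distance.

**Lemma 2.** *Let $k\ge1$ be an integer with $m\ge40kf$. Every $y$ in the set (3) satisfies*

$$
\mathbb P\big(\langle\theta,y\rangle>q(\theta)\big)\le(100/k)^{k/3}.
$$

*Proof.* Translate so that $y=0$, and assume that $\mathbb P(q<0)>0$. Take $\phi$ from (5). It suffices to bound $\varepsilon=\mathbb E\phi\in(0,1]$. Let $\nu$ be the probability measure with density $\phi/\varepsilon$ relative to the Gaussian measure. It has mean zero. By (2), we have $\nu$-almost surely

$$
b\le q\le0,\qquad a_+\le|b|/(2N).
$$

Put $s=\mathbb E_\nu|b|>0$ and $\mu_j=\mathbb E_\nu\langle\theta,y_j\rangle_+=\mathbb E_\nu(-\langle\theta,y_j\rangle)_+$.

The set $J=\{j:\mu_j\ge s/N\}$ has at least $m$ elements. Otherwise, for every $\theta$, some $j\notin J$ would have $\langle\theta,y_j\rangle\le b(\theta)$, giving $s\le\sum_{j\notin J}\mu_j<s$. Relabel so that $1,\dots,m\in J$. For these indices, define

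$$
u_j=y_j/\mu_j,\qquad E_j=\{\theta:\langle\theta,y_j\rangle>a(\theta)_+\},\qquad g_j=\mathbb E_\nu[\theta\,\mathbb I_{E_j}],
$$

and set $M_{jl}=\langle g_j,u_l\rangle$. Every $\theta$ lies in at most $f$ of the events $E_j$. Also, $\langle g_l,y_l\rangle\ge\mu_l-\mathbb E_\nu a_+\ge\mu_l/2$ and $\mathbb E_\nu|\langle\theta,u_l\rangle|=2$. Therefore

$$
M_{ll}\ge\tfrac12,\qquad\sum_j|M_{jl}|\le2f,\qquad\sum_j\nu(E_j)\le f.
$$

We next extract a diagonally dominant submatrix. Choose a uniformly random $2k$-element set $I_0\subseteq\{1,\dots,m\}$. For $l\in I_0$, put

$$
\chi_l=k\,\nu(E_l)+\sum_{j\in I_0\setminus\{l\}}|M_{jl}|.
$$

The mean of $\sum_{l\in I_0}\chi_l$ is at most $2k^2f/m+8k^2f/m\le k/4$. For some $I_0$, there is consequently a $k$-element set $I\subseteq I_0$ on which $\chi_l\le1/4$.

By Gershgorin's theorem, the submatrix $M_I$ has $|\det M_I|\ge4^{-k}$. Let $U$ have columns $u_l$, $l\in I$, and put $V=\sqrt{\det U^\top U}$. The Cauchy–Binet formula and Hadamard's inequality give

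$$
4^{-k}\le V\prod_{l\in I}\|g_l\|. \tag{8}
$$

If a probability measure has density at most $\Lambda$ relative to the Gaussian measure, its mean $g$ satisfies $\|g\|\le\sqrt{2\log\Lambda}$. Indeed, Jensen's inequality gives $\exp(\|g\|^2)\le\Lambda\,\mathbb E\exp\langle g,\theta\rangle=\Lambda\exp(\|g\|^2/2)$. Apply this to $\nu$ conditioned on $E_l$. Since $0<\nu(E_l)\le1/(4k)$ and $x\mapsto x^2\log(1/(\varepsilon x))$ increases on $(0,1/4]$,

$$
\|g_l\|\le\nu(E_l)\sqrt{2\log\frac1{\varepsilon\nu(E_l)}}\le\frac{\sqrt{2\log(4k/\varepsilon)}}{4k}. \tag{9}
$$

By (8), $V>0$, and the Gaussian vector $U^\top\theta$ has density at most $(2\pi)^{-k/2}/V$. Since $\mathbb E_\nu\|U^\top\theta\|_1=2k$, Jensen's inequality also gives

$$
\varepsilon\exp(-k)\le\mathbb E\exp\big(-\tfrac12\|U^\top\theta\|_1\big)\le4^k(2\pi)^{-k/2}/V. \tag{10}
$$

Put $\zeta=\varepsilon^{1/k}\le1$. Combining (8)–(10) and using $4\exp(1)/\sqrt\pi<7$ yields $\zeta\le7\sqrt{\log(4k/\varepsilon)}/k$. Finally,

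$$
\log(4k/\varepsilon)\le2k+k(1/\zeta-1)\le2k/\zeta.
$$

Hence $\zeta^3\le98/k$, which proves the lemma. ∎

We now turn to the dynamics. Set $c=1/(100n^3)$, and let $k_n$ be the least positive integer $k$ with $(100/k)^{k/3}\le c^4$. Then

$$
k_n=(36+o(1))\frac{\log n}{\log\log n}.
$$

In Lemmas 3 and 4, the honest nodes use Gaussian mode, and Assumptions 1 and 2 hold with

$$
r\ge(40k_n+1)f. \tag{11}
$$

**Lemma 3.** *For every $t$, there is a function $\xi_t\ge0$ with $\mathbb E\xi_t\le3nc^2$ such that, for all $i\in\mathcal H$ and all $\theta$,*

$$
\langle\theta,x_i^{(t+1)}\rangle\le\max\big\{\langle\theta,x_i^{(t)}\rangle-c\ell_t,\ q_i^{(t)}(\theta)\big\}+\ell_t\xi_t(\theta). \tag{12}
$$

*Proof.* Let $v_i$ be the unit vector from $x_i^{(t)}$ toward $\hat x_i^{(t)}$, chosen arbitrarily if the two points coincide. Let $F_i=\{\theta:\langle\theta,\hat x_i^{(t)}\rangle>q_i^{(t)}(\theta)\}$, and define

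$$
\xi_t(\theta)=\sum_{i\in\mathcal H}\Big[\big(c+|\langle\theta,v_i\rangle|\big)\mathbb I_{F_i}+c\,\mathbb I\{|\langle\theta,v_i\rangle|<c\}\Big].
$$

Lemma 2 gives $\mathbb P(F_i)\le c^4$. By Cauchy–Schwarz, each summand has mean at most $c^5+c^2+c^2\le3c^2$.

If $\theta\in F_i$, the projection of node $i$ rises by at most $\ell_t|\langle\theta,v_i\rangle|$, so (12) holds. Suppose that $\theta\notin F_i$. If the node reaches its target, or if $\langle\theta,v_i\rangle\ge0$, its new projection is at most $\langle\theta,\hat x_i^{(t)}\rangle\le q_i^{(t)}(\theta)$. Otherwise the projection falls by $\ell_t|\langle\theta,v_i\rangle|$. Either this is at least $c\ell_t$, or $\xi_t(\theta)\ge c$. Both cases give (12). ∎

Together with (7), this gives

$$
h_{t+1}(\theta)\le h_t(\theta)+\ell_t\xi_t(\theta)\quad\text{for all }\theta. \tag{13}
$$

In particular, $W_{t+1}\le W_t+\ell_t$. The next lemma is the main step of the convergence proof.

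**Lemma 4.** *Let $t_0<t_1$ and $T=\sum_{t=t_0}^{t_1-1}\ell_t$. Suppose that $\ell_t\le\delta T$ for $t_0\le t<t_1$. Then, with $K=1001n^2$,*

$$
W_{t_1}\le\max\{W_{t_0}-cT/6,\ KT\}.
$$

*Proof.* If $\Delta_{t_0}<1000nT$, then (6) and (13) give $W_{t_1}\le1000n^2T+T\le KT$. Assume from now on that $\Delta_{t_0}\ge1000nT$.

Define the total projected movement

$$
Y(\theta)=\sum_{i\in\mathcal H}\sum_{t=t_0}^{t_1-1}|\langle\theta,x_i^{(t+1)}-x_i^{(t)}\rangle|,
$$

so that $\mathbb EY\le nT$. Call $\theta$ *good* if it is yielding at time $t_0$ and satisfies

$$
D_{t_0}(\theta)\ge\Delta_{t_0}/20,\qquad Y(\theta)\le20nT.
$$

By Lemma 1, $\theta$ is yielding with probability at least $1/2$. The first inequality fails with probability at most $1/20$, as one sees by projecting a pair of states at distance $\Delta_{t_0}$. The second fails with probability at most $1/20$ by Markov's inequality. Thus $\mathbb P(\theta\text{ is good})\ge0.4$.

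Fix a good $\theta$ with rank function $\pi$. For $t_0\le t\le t_1$, define

$$
\sigma_t=\sum_{s=t_0}^{t-1}\ell_s,\qquad \Xi_t=\sum_{s=t_0}^{t-1}\ell_s\xi_s(\theta),\qquad
\beta_i^{(t)}=h_{t_0}(\theta)+\Xi_t-\langle\theta,x_i^{(t)}\rangle .
$$

The number $\beta_i^{(t)}$ is the depth of node $i$ below the initial maximum, corrected for the errors so far. We claim that

$$
\beta_i^{(t)}\ge c\Big(\sigma_t-\frac T2+o_i\Big),\qquad o_i:=\frac T2\Big(\frac\kappa2\Big)^{\pi(i)}. \tag{14}
$$

For a node of rank $0$, the right side is $c\sigma_t\le cT$, while

$$
\beta_i^{(t)}\ge D_{t_0}(\theta)/2-Y(\theta)\ge5nT.
$$

So (14) holds for these nodes throughout the window. It also holds for every node at $t=t_0$, where the right side is nonpositive.

Suppose that (14) holds at time $t<t_1$, and let $\pi(i)\ge1$. Choose a set $J$ of $m$ honest neighbors of $i$ with smaller rank. Equations (7) and (12) give

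$$
\beta_i^{(t+1)}\ge\min\Big\{\beta_i^{(t)}+c\ell_t,\ (1-\kappa)\min_{j\in\mathcal H}\beta_j^{(t)}+\kappa\min_{j\in J}\beta_j^{(t)}\Big\}.
$$

The first term is at least $c(\sigma_{t+1}-T/2+o_i)$. For $j\in J$ we have $\kappa o_j\ge2o_i$, so the second term is at least $c(\sigma_t-T/2+2o_i)$. Since $o_i\ge\delta T\ge\ell_t$, this is also at least $c(\sigma_{t+1}-T/2+o_i)$. This proves (14).

At $t=t_1$, (14) shows that every good $\theta$ satisfies

$$
h_{t_1}(\theta)\le h_{t_0}(\theta)+\Xi_{t_1}-cT/2.
$$

For all other $\theta$, (13) gives the same bound without the last term. Since $\mathbb E\,\Xi_{t_1}\le3nc^2T\le0.03cT$, integration yields

$$
W_{t_1}\le W_{t_0}+0.03cT-0.2cT\le W_{t_0}-cT/6. \qquad ∎
$$

**Remark 1.** The exponentially small quantity $\delta$ restricts only the step length. It does not enter the comparison between progress and error, which is why a polynomially small bound in Lemma 2 is enough. No union bound over time is taken, and the attacker may cause errors in every direction at some point of the window.

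**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (11) hold, and that the honest nodes use Gaussian mode. The following statements hold in every dimension and for all Byzantine messages.*

1. *If $\ell_t\to0$ and $\sum_t\ell_t=\infty$, then $\Delta_t\to0$ from every initial condition.*
2. *For every $R>0$, there is a step sequence depending only on $n$ and $R$ with the following property. If $\Delta_0\le R$, the honest states converge to a common point and always remain within distance $2R$ of $\operatorname{conv}\{x_j^{(0)}:j\in\mathcal H\}$.*

*Proof.* For the first statement, fix $\tau>0$. From some time on, $\ell_t\le\delta\tau$. Divide the remaining rounds into consecutive windows with $T\in[\tau,2\tau]$. By Lemma 4, each window either lowers $W$ by at least $c\tau/6$ or ends with $W\le2K\tau$. Hence $W\le2K\tau$ at the ends of all sufficiently late windows. Within a window, $W$ rises by at most $2\tau$. Thus $\limsup_tW_t\le(2K+2)\tau$. Letting $\tau\to0$ and using (6) proves consensus.

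For the second statement, note that $S=1/\delta=2(8n)^n$ is an integer. Set

$$
R_s=R\sqrt{2\log n}\,\Big(1-\frac c{12K}\Big)^s,\qquad \ell_t=\frac{R_s}{2KS}\quad\text{for }sS\le t<(s+1)S.
$$

By (6), $W_0\le R_0$. If $W_{sS}\le R_s$, then Lemma 4 gives $W_{(s+1)S}\le\max\{R_{s+1},R_s/2\}=R_{s+1}$. Moreover, $\sum_t\ell_t=6R_0/c<\infty$. Every honest state therefore converges, and the limits coincide.

Let $x$ be any honest state at any time. Summing (13) gives

$$
\mathbb E\big(\langle\theta,x\rangle-h_0(\theta)\big)_+\le3nc^2\cdot\frac{6R_0}c=\frac{0.18R_0}{n^2}. \tag{15}
$$

Suppose that $x$ is at distance at least $2R$ from the initial honest hull. Let $y$ be the nearest point of that hull, and put $u=(x-y)/\|x-y\|$. Write $\theta=gu+\theta'$ with $\theta'\perp u$. Since $\langle u,x_j^{(0)}-y\rangle\le0$ for honest $j$, we have for $g\ge0$

$$
\langle\theta,x\rangle-h_0(\theta)\ge2Rg-\max_{j\in\mathcal H}\langle\theta',x_j^{(0)}-y\rangle .
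$$

The maximum is independent of $g$. Its mean is at most $R_0$, because $\|x_j^{(0)}-y\|\le R$. Put $\gamma=\sqrt{2\log n}\in[1,n]$. Restricting to the event $g\ge\gamma$, we find that the left side of (15) is at least

$$
R_0\,\mathbb P(g\ge\gamma)\ge\frac{R_0\,\gamma}{(1+\gamma^2)\,n\sqrt{2\pi}}\ge\frac{R_0}{2\sqrt{2\pi}\,n^2}>\frac{0.19R_0}{n^2}.
$$

This contradicts (15). ∎

In low dimensions, box mode needs less robustness.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold with $r\ge df+1$. In box mode, the honest states remain in their initial bounding box and converge geometrically to a common point.*

*Proof.* Let $\theta=\pm e_l$. By (4) and (7), $h_t(\theta)$ is nonincreasing. By Lemma 1, we may choose the sign so that $\theta$ is yielding at a given time $t_0$. Put $\beta_i^{(t)}=h_{t_0}(\theta)-\langle\theta,x_i^{(t)}\rangle\ge0$ for $t\ge t_0$. For any set $J$ of $m$ honest neighbors of $i$, (7) gives

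$$
\beta_i^{(t+1)}\ge\tfrac12\beta_i^{(t)}+\tfrac\kappa2\min_{j\in J}\beta_j^{(t)}.
$$

By induction on $s$, every node of rank at most $s$ has $\beta_i^{(t_0+s)}\ge(\kappa/2)^sD_{t_0}(\theta)/2$. Hence $D_{t_0+n}(e_l)\le(1-\delta)D_{t_0}(e_l)$. The honest bounding boxes are therefore nested and shrink geometrically. ∎

We now prove the lower bound. It uses a classical idea from mobile robotics [15]: a deterministic anonymous agent cannot break a symmetry of its view. The task is to make every honest view symmetric on a graph that is both robust and small. The following lemma provides symmetric views in which only one of $k$ offsets points outward.

**Lemma 5.** *Let $k\ge2$ and $z\in\mathbb Z^k$ with $\|z\|>2k^6$. There are a signed permutation matrix $\Pi$ with $\Pi^k=I$ and a vector $v\in\mathbb Z^k$ such that*

$$
\sum_{s=0}^{k-1}\Pi^sv=0,\qquad\|z+\Pi^sv\|<\|z\|\quad(s=1,\dots,k-1).
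$$

*Proof.* After conjugating by a signed permutation, we may assume that

$$
z=(-\gamma_0,\gamma_1,\dots,\gamma_{k-1}),\qquad\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{k-1}\ge\gamma_k:=0.
$$

Index coordinates modulo $k$, and let $(\Pi v)_l=v_{l+1}$. Put $P(\omega)=\sum_{l=0}^{k-1}z_l\omega^l$. Then $(P(\Pi)v)_s=\langle z,\Pi^sv\rangle$. The matrix $P(\Pi)$ is normal and preserves $\mathbf 1^\perp$. Its eigenvalues on that subspace are the numbers $P(\omega)$ with $\omega^k=1$ and $\omega\ne1$.

As in the proof of the Eneström–Kakeya theorem, multiply by $1-\omega$:

$$
(1-\omega)P(\omega)=\gamma_0(2\omega-1)-\sum_{l=1}^k(\gamma_{l-1}-\gamma_l)\omega^l.
$$

The sum has modulus at most $\gamma_0$. Also, $|2\omega-1|^2=1+2|1-\omega|^2$ and $|2\omega-1|\le3$, so $|2\omega-1|-1\ge|1-\omega|^2/2$. Since $|1-\omega|\ge4/k$, we obtain

$$
|P(\omega)|\ge2\gamma_0/k\ge2\|z\|k^{-3/2}.
$$

Hence there is a real vector $v^*\perp\mathbf 1$ with $\|v^*\|\le k^3$ and

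$$
P(\Pi)v^*=2\sqrt k\,\|z\|\,(k-1,-1,\dots,-1).
$$

Round each coordinate of $v^*$ up or down so that the sum remains zero, and call the result $v$. Then $\sum_s\Pi^sv=0$, $\|v-v^*\|\le\sqrt k$, and $\|v\|\le2k^3$. For $s=1,\dots,k-1$, it follows that $\langle z,\Pi^sv\rangle\le-\sqrt k\|z\|$. Therefore

$$
\|z+\Pi^sv\|^2-\|z\|^2\le-2\sqrt k\|z\|+4k^6<0. \qquad ∎
$$

**Theorem 2.** *Let $2\le k\le d$. There are a $kf$-robust graph with at most $fk^{12k}$ nodes, a set of $f$ Byzantine nodes, honest initial states that are not all equal, and time-invariant Byzantine messages, such that no honest node ever moves under any symmetric reputation rule.*

*Proof.* We work in the first $k$ coordinates and extend all matrices by the identity. Let $\mathcal Z=\{z\in\mathbb Z^k:\|z\|\le4k^6\}$. Give each $z\in\mathcal Z$ a list of honest offsets and one Byzantine offset:

- If $\|z\|>2k^6$, the list is $\Pi v,\dots,\Pi^{k-1}v$ from Lemma 5, and the Byzantine offset is $v$.
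- If $0<\|z\|\le2k^6$, the list has $k-1$ copies each of $-z$ and $z$, and the Byzantine offset is $0$.
- If $z=0$, the list is empty, and the Byzantine offset is $0$.

Every honest offset leads from $z$ to another point of $\mathcal Z$. For $z\ne0$, exactly $k-1$ entries of the list lead to points of smaller norm.

*Construction.* A *block* consists of $f$ honest nodes with the same initial state. Place $2k$ *hub* blocks at each $z\in\mathcal Z$. For each hub block at $z$ and each entry $u$ of its list, place a new *leaf* block at $z+u$ and join it completely to that hub block. Join all honest nodes that share an initial state. Finally, add $f$ Byzantine nodes adjacent to all other nodes. The number of nodes is at most

$$
f+2k(2k-1)f|\mathcal Z|\le4k^2f(9k^6)^k\le fk^{12k}.
$$

To a hub at $z$, every Byzantine node always sends $z$ plus the Byzantine offset. To a leaf at $z+u$ whose hub block is at $z$, it always sends $z+2u$.

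*Robustness.* Suppose that $S$ and $S'$ are disjoint nonempty sets in which every node has fewer than $kf$ neighbors outside its own set. All degrees are at least $2kf$, so both sets have more than $kf$ nodes. A Byzantine node in either set would be adjacent to the whole other set, so both sets are honest. Each of their members therefore has fewer than $(k-1)f$ honest neighbors outside its set.

Let $z$ have least norm among the initial states of the nodes of $S$. The nodes at $z$ form a clique, so $S$ omits fewer than $(k-1)f$ of them. In particular, $S$ contains a hub at $z$. If $z\ne0$, this hub has $(k-1)f$ leaf neighbors at points of smaller norm. They all lie outside $S$, which is a contradiction.

Thus $S$ omits fewer than $(k-1)f$ of the nodes at $0$, and the same holds for $S'$. There are at least $2kf$ such nodes, so $S$ and $S'$ intersect. This contradiction proves $kf$-robustness.

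*No node moves.* Suppose that no honest node has moved before round $t$. At an honest node $i$, the differences $v_j=x_{j\to i}-x_i$ have then been constant in time. Their multiset is invariant under a signed permutation $\Gamma$. We take $\Gamma=\Pi$ at hubs with $\|z\|>2k^6$, and $\Gamma=-I$ at all other nodes. In both cases, $\sum_{s=0}^{2k-1}\Gamma^sv_j=0$ for every $j$.

Choose a permutation $\tau$ of the neighbors with $\Gamma v_j=v_{\tau(j)}$. Applying $x\mapsto x_i+\Gamma(x-x_i)$ to the history has the same effect as permuting the neighbors by $\tau$. By (S1) and (S2), $w_{ij}^{(t)}=w_{i\tau(j)}^{(t)}$. The increment $F=\sum_jw_{ij}^{(t)}v_j$ therefore satisfies $\Gamma F=F$. Hence $2kF=\sum_{s=0}^{2k-1}\Gamma^sF=0$, and induction on $t$ completes the proof. ∎

**Corollary 1.** *As $n\to\infty$, uniformly over $d\ge2$ and $1\le f\le\sqrt n$,*

$$
r^\star(n,d,f)=\Theta\Big(f\min\Big\{d,\frac{\log n}{\log\log n}\Big\}\Big).
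$$

*Moreover, for all $d\ge2$ and $f\ge1$, we have $r^\star(n,d,f)=df+1$ whenever $n\ge fd^{12d}$.*

*Proof.* Theorem 1 and Proposition 2 give $r^\star\le\min\{df+1,(40k_n+1)f\}$. Let $k'$ be the largest integer with $(k')^{12k'}\le\sqrt n$, so that $k'=(1/24+o(1))\log n/\log\log n$. Theorem 2 with $k=\min\{d,k'\}$ gives $r^\star>f\min\{d,k'\}$. If $n\ge fd^{12d}$, we may take $k=d$ instead. ∎

**Remark 2.** The instance in Theorem 2 can be rescaled by any positive factor. It has local honest majorities, a connected honest subgraph, and bounded Byzantine messages, so it satisfies Assumptions 1–3 of [1]. Those assumptions therefore cannot ensure exact consensus for any symmetric reputation rule. The theorem makes no claim about rules that break symmetry through random choices, neighbor labels, or a preferred coordinate.

**Remark 3.** The size of the convex hull, averaged over projections, was used in [14] to measure the progress of fault-free robots moving at bounded speed. In the present setting, the hull can also expand, and an extreme node need not move inward. Lemma 4 handles both effects.

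## V. Performance Evaluation

The comparisons in this section are analytical, and no experiments are reported.

### A. Comparison with Baselines

The table lists sufficient conditions for exact consensus against arbitrary messages under Assumption 1.

| Method | Weights per neighbor | Graph condition | Safety guarantee |
|---|---|---|---|
| Coordinate-wise W-MSR [2] | $d$ | $r\ge2f+1$ | bounding box |
| Middle points [5] | 1 | $r\ge(d+1)f+1$ | convex hull |
| Robust gossip [9] | 1 | honest algebraic connectivity $>4f$ | bounded bias |
| A-RepC [1] | 1 | no $r$ suffices for $d\ge3$ | none |
| C-RepC, box mode | 1 | $r\ge df+1$ | bounding box |
| C-RepC, Gaussian mode | 1 | $r\ge(40k_n+1)f$ | within $2R$ of the hull, given $R$ |

The spectral condition does not follow from robustness. Consider a chain of $L$ cliques of size $2r$, with consecutive cliques completely joined. A nonempty set whose nodes all have fewer than $r$ outside neighbors contains more than half of every clique, so the graph is $r$-robust. Its algebraic connectivity is at most $2\pi^2r/L^2$. Theorem 1 covers long chains of this kind in every dimension, as long as (11) holds.

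These guarantees have costs. Unlike A-RepC, Algorithm 1 takes $f$ and $r$ as inputs. The constants in (11) are large, so its advantage is asymptotic. The proved convergence times are exponential in $n$, as in the standard analysis of W-MSR. Box mode solves one quadratic program per round. Gaussian mode minimizes a Gaussian integral, and we make no efficiency claim for it.

### B. Unconstrained Reputations under a Single Attacker

We now justify the A-RepC row of the table. That algorithm uses the $\ell_\infty$ distance to the coordinate-wise median as its loss. It accumulates losses with forgetting factor $\lambda$, applies unconstrained sparsemax to the scores $-\eta L_{ij}$, and moves a fraction $\alpha$ of the way to the weighted average.

Let $d\ge3$, and take a complete graph with one Byzantine node and three honest groups of size $g\ge3$. Its robustness grows without bound with $g$. Suppose that group $l\in\{1,2,3\}$ is at $u_t+s_te_l$, where $s_0>2/\eta$. The attacker sends this group the vector

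$$
u_t+(s_t-1/\eta)(2e_l-\mathbf 1).
$$

In each coordinate, at least $2g-1$ of the $3g$ received values agree with $u_t$, so the median is $u_t$. Every honest neighbor has loss $s_t$, while the attacker has loss $s_t-1/\eta$. For any forgetting factor, the attacker's score thus exceeds every other score by at least $1$, and sparsemax gives it weight $1$.

The configuration keeps its form, with $u_{t+1}=u_t-\alpha(s_t-1/\eta)\mathbf 1$ and

$$
s_{t+1}-2/\eta=(1+\alpha)(s_t-2/\eta).
$$

The honest states therefore diverge exponentially, and every honest neighbor has reputation zero throughout. The messages are unbounded, so this does not contradict the theorem of [1].

## VI. Conclusion

This paper determined, up to constant factors, the network robustness needed by symmetric rules that use one weight per neighbor. For $f\le\sqrt n$, it is $\Theta(f\min\{d,\log n/\log\log n\})$. Scalar reputations thus do scale to arbitrary dimension, at the price of a factor of order $\log n/\log\log n$ over coordinate-wise trimming. No use of behavioral history removes that factor.

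It remains open to find the sharp constant, to attain the threshold with an efficiently computable rule, and to determine how much randomized weights can gain.
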